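\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\kb}{\bar k}
\newcommand{\opt}{\mathcal{E}^*}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Blind Dequantized Compressive Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the recovery of an $S$-sparse signal in $\mathbb{R}^N$ from $M$
Gaussian measurements recorded by an unknown converter. The converter adds
log-concave noise of unknown law, then applies an $L$-level quantizer whose
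thresholds and saturation level are also unknown. Let $k=S\log(eN/S)$. When
$L\log(eM/L)\le k$, we show that one polynomial-time decoder estimates the
direction of the signal as accurately, up to an absolute constant, as the best
decoder that knows the converter exactly. This holds for each converter
separately, provided that its cells have comparable widths, its noise is no
stronger than the signal, and a constant multiple of $k$ measurements are
unsaturated. For larger $L$, the worst-case price of not knowing the converter
is $\sqrt{L/k}$, with upper and lower bounds that agree up to logarithmic
factors. If only the noise law is unknown and $M\le N$, the price is constant
for every $L$. The optimal error is described by a single scalar function of
the converter.
\end{abstract}

\section{Introduction}\label{sec:intro}

A $B$-bit converter with quantization interval $\Delta$ and saturation level
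$G=2^{B-1}\Delta$ compares each measurement with the thresholds
\begin{equation}\label{eq:uniform}
-G+\Delta,\ \dotsc,\ -\Delta,\ 0,\ \Delta,\ \dotsc,\ G-\Delta .
\end{equation}
A physical device has displaced thresholds, an imprecise gain, and noise ahead
of the comparators. We therefore model the record of a signal
$x^*\in\mathbb{R}^N$ as
\begin{equation}\label{eq:model}
y_i=Q(\ip{a_i}{x^*}+w_i),\qquad i=1,\dotsc,M,
\end{equation}
where the $a_i$ are the rows of a sensing matrix $\Phi$, the $w_i$ are noise,
and $Q$ is nondecreasing. We call $Q$, together with the noise law, the
\emph{converter}. The level sets of $Q$ are its \emph{cells}. A measurement is
\emph{saturated} if it falls in an unbounded cell, and $\tilde M$ denotes the
expected number of unsaturated measurements.

Liu and Wright \cite{LW} questioned the usual model of uniformly distributed
quantization errors. Assuming only independent, centered errors, they analyzed
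the program
\begin{equation}\label{eq:LW}
\min_x\ \tfrac12\|\tilde\Phi x-\tilde y\|^2+\lambda\Delta\|x\|_1
\quad\text{s.t.}\quad \ip{a_i}{x}\text{ lies in the cell of $y_i$ for all $i$},
\end{equation}
where the tilde selects the unsaturated rows. For Gaussian $\Phi$ and a small
saturation ratio they obtained the error bound $O(\Delta\sqrt{S\log N/M})$. In
their experiments, the ranking of \eqref{eq:LW} and four related programs
changed from one regime to another. This suggests two questions. What is the
smallest error that a given converter allows? How much must a decoder know
about the converter in order to reach it?

We answer both questions for Gaussian $\Phi$ and log-concave noise. The
quantizer acts exactly as in \eqref{eq:model}: no dither is required, and no
distribution is postulated for the rounding errors. An unknown gain hides the
norm $\alpha=\|x^*\|$, so we estimate the direction $\theta^*=x^*/\alpha$. Our
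benchmark is the minimax error $\opt$ of an oracle that knows the converter and
$\alpha$ and has unlimited computing power. Put $k=S\log(eN/S)$, and let $Q$
have at most $L$ values. Under the conditions of Corollary~\ref{cor:main} we
prove the following.
\begin{itemize}
\item[(a)] If $L\log(eM/L)\le k$, a polynomial-time decoder that knows neither
the thresholds nor the noise law has error $O(\opt)$.
\item[(b)] For larger $L$, its error is $O(\sqrt{L\log(eM/L)/k}\,)\,\opt$.
When $L\ge k$, every decoder that does not know the thresholds loses a factor
of order at least $\sqrt{L/(k\log(eL/k))}$ on some converter.
\item[(c)] If $Q$ is known, a variant of the decoder has error $O(\opt)$ for
any number of levels, still without knowing the noise law.
\end{itemize}
The constants are absolute, and no assumption of smoothness, symmetry or finite
Fisher information is made on the noise. As an example, for the quantizer
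\eqref{eq:uniform} with Gaussian noise of variance $\sigma^2\ge0$, the optimal
error in the units of $x^*$ has order
\begin{equation}\label{eq:rate}
\frac{\Delta k}{\tilde M}+\sqrt{\frac{\sigma(\sigma+\Delta)k}{\tilde M}},
\end{equation}
even if most measurements saturate. In regime (a) this error is attained
without knowing $\Delta$, $G$ or $\sigma$, or that the noise is Gaussian.

\subsection{Related Work}

For known quantizers, Laska et al.\ \cite{Laska} use saturation constraints,
Jacques et al.\ \cite{JHF} use $\ell_p$ constraints, and Zymnis et al.\
\cite{ZBC} maximize a penalized likelihood under Gaussian noise. Chen and Yuan
\cite{CY} show that projected gradient descent attains error $S/(ML)$, up to
logarithms, for a known dithered uniform quantizer. Their guarantee is uniform
in the signal and allows sub-Gaussian matrices, whereas ours is for a fixed
signal and a Gaussian matrix.

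For an unknown nonlinearity, the estimators of \cite{PV,PVY} have error of
order $\sqrt{k/M}$. We use the estimator of \cite{PVY} as our starting point.
Matsumoto and Mazumdar \cite{MM} treat binary outputs with an unknown link, and
obtain optimality up to logarithms for logistic regression. Isotonic estimates
of an unknown link are studied in \cite{KS,DSBR}. Work on blind calibration
\cite{GCD} estimates unknown sensor gains from several signals. We know of no
earlier result that matches the oracle for each multi-bit converter, or that
determines the cost of unknown thresholds.

Adaptation to unknown noise has been studied for unquantized data. See
\cite{KXZ,CV,WG} for location estimation and \cite{FKXS,CS} for regression. We
borrow several ideas from this and neighboring work. Our function $R$ is a
version of the smoothed Fisher information of Gupta et al.\ \cite{GLPV}. Dyadic
quantile scales for log-concave laws appear in Wang and Gao \cite{WG}. Feng et
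al.\ \cite{FKXS} learn a monotone score from the data, and learning a score by
predicting added noise is Vincent's denoising score matching \cite{Vincent}.
Back-projecting a score is the output step of generalized approximate message
passing \cite{Rangan}.

\subsection{Notation}

Throughout, $2\le S\le N$ and $N\ge3$. The letters $c,C$ denote positive
absolute constants that may change between occurrences, and $a\asymp b$ means
$cb\le a\le Cb$. We write $\|\cdot\|$ for the Euclidean norm, and
$\|z\|_{(2S)}$ for the largest Euclidean norm of a subvector of $z$ with at
most $2S$ entries. The map $H_S$ keeps $S$ entries of largest magnitude and
sets the others to zero. The vector $[z]_h$ is a nearest point to $z$ in
$(h/\sqrt S)\mathbb{Z}^N$, so $\|[z]_h-z\|\le h/2$ if $z$ is $S$-sparse. The
standard normal density is $\phi$, and $I(\cdot\,;\cdot)$ is mutual information.

For general $Q$, let $\Delta\in[0,\infty]$ be the infimum of the cell lengths,
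and let $y_i^-\le y_i^+$ be the endpoints of the cell of $y_i$. We set
\[
\sigma^2=\Var(w_i),\qquad \omega=\min\{1,(\Delta+\sigma)/\alpha\}.
\]
Thus $\omega$ is the relative resolution of a single measurement.

\subsection{Organization}

Section~\ref{sec:alg} describes the decoder. Section~\ref{sec:analysis} states
the upper and lower bounds and evaluates them for \eqref{eq:uniform}.
Section~\ref{sec:conc} concludes. All proofs are in the appendix.

\section{Algorithm}\label{sec:alg}

The decoder adds a known error to its current prediction, learns how the
observations reveal that error, and uses the same rule to correct the unknown
error. Given a unit vector $\theta$, a level $r\in(0,1/2]$, and a vector
$g\sim\mathcal N(0,I_M)$ generated by the decoder, define
\begin{equation}\label{eq:TW}
T=\sqrt{1-r^2}\,\Phi\theta+rg,\qquad W=r\Phi\theta-\sqrt{1-r^2}\,g .
\end{equation}
For fixed $\theta$ and Gaussian $\Phi$, these vectors are independent. We fit a
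prediction $\psi\in\mathbb{R}^M$ of $W$ from $(T,y)$ in one of two ways.

\paragraph{Blind mode.} Here $Q$ is unknown and has at most $L\le M$ values.
Group the measurements by their recorded value, and sort each group by $T_i$.
In a group of size $n$, place the ranks $j\in\{1,\dotsc,n\}$ in blocks
according to the pair
\[
\big(\lfloor\log_2j\rfloor,\ \lfloor\log_2(n+1-j)\rfloor\big).
\]
Let $\psi_i$ be the average of $W$ over the block containing $i$. In this mode
we set
\[
\kb=\max\{k,\,L\log(eM/L)\}.
\]

\paragraph{Calibrated mode.} Here $Q$ is known and may have infinitely many
values. For $b\in\mathbb{R}$, consider the cone of vectors whose $i$th entry is
a nondecreasing function of $y_i^--bT_i$, and the corresponding cone for
$y_i^+-bT_i$. The order of any two indices changes at most once as $b$ varies,
so there are at most $2M^2$ distinct cones. Project $W$ onto each by isotonic
regression, and let $\psi$ be the longest projection. In this mode we set
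$\kb=k$ and assume $\log M\le k$, which holds whenever $M\le N$.

\medskip
In both modes $\ip{\psi}{W}=\|\psi\|^2$. The corrected estimate is
\begin{equation}\label{eq:update}
d=\theta+\frac{r}{\|\psi\|^2}(I-\theta\theta^T)\Phi^T\psi .
\end{equation}
Algorithm~\ref{alg} repeats this step while halving a target accuracy $h$. The
number $A$ is an absolute constant, fixed in the proof of
Theorem~\ref{thm:upper}.

\begin{algorithm}[h]
\caption{Dequantization with a learned score}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $\Phi$, $y$, $S$, $\kb$, and an integer $K\ge5$;
\STATE Draw $g$; set $z\leftarrow H_S(\Phi^T\sgn y)$ and then
$z\leftarrow[z/\|z\|]_{1/32}$;
\FOR{$j=5:K-1$}
\STATE $h\leftarrow2^{-j}$; $\theta\leftarrow z/\|z\|$;
\STATE Take the smallest $r\in\{h,2h,4h,\dotsc,1/2\}$ for which
$\|\psi\|^2\ge A\kb$; break if there is none;
\STATE Compute $d$ from \eqref{eq:update}; $z'\leftarrow[H_S(d)]_{h/2}$;
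\STATE Break if $\|z'-z\|>2h$; otherwise $z\leftarrow z'$;
\ENDFOR
\RETURN $\hat\theta=z/\|z\|$.
\end{algorithmic}
\end{algorithm}

The number of operations is polynomial in $M$, $N$ and $K$. Rounding leaves only
$e^{O(k)}$ possible iterates within distance $h$ of $\theta^*$, which lets us
reuse all measurements at every stage. Step~6 limits the movement after the
attainable accuracy has been reached, so that accuracy need not be known. It
also keeps $z$ away from zero.

\section{Analysis}\label{sec:analysis}

Subsection~\ref{sec:bounds} compares the decoder with the oracle,
Subsection~\ref{sec:price} shows that the dependence on $L$ is necessary, and
Subsection~\ref{sec:rates} gives explicit rates. The following assumption is in
force from now on.

\begin{assumption}\label{ass}
The entries of $\Phi$ are independent $\mathcal N(0,1)$ variables, and
$x^*\ne0$ is fixed. The $w_i$ are independent of $\Phi$ and are independent
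copies of a log-concave, possibly constant, variable $w$ with
$\E w^2\le\alpha^2$. The function $Q$ is nondecreasing, $Q(t)$ has the sign of
$t$ for $t\neq0$, and $\Delta+\sigma>0$.
\end{assumption}

The noise need not be centered, so a displacement of the central threshold can
be absorbed in $w$. Taking $Q$ to be a clipping function and $w$ to be the
rounding error gives the additive model of \cite{LW}, in the case of
identically distributed log-concave errors.

\subsection{Estimation Error Bounds}\label{sec:bounds}

Our bounds are expressed through a scalar experiment. For $r\in(0,1)$, let
$T,Z,w$ be independent, with $T$ and $Z$ standard normal, and put
\begin{equation}\label{eq:scalar}
\rho=\sqrt{1-r^2},\qquad U=\rho T+rZ,\qquad Y=Q(\alpha U+w).
\end{equation}
Here $T$ plays the role of a predicted measurement and $rZ$ that of the
prediction error. Define
\begin{equation}\label{eq:R}
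R(r)=\E\big[(\E[Z\mid T,Y])^2\big],\qquad
\epsilon(\delta)=\sup\{r\in(0,1):R(r)\le\delta\},
\end{equation}
with $\sup\emptyset=0$. Thus $R(r)$ is the fraction of the variance of an error
of size $r$ that one observation explains.

\begin{theorem}\label{thm:upper}
There are absolute constants $A,A',C$ such that the following holds in either
mode. If $M\ge C\kb$, then with probability at least $1-K^2e^{-k}$,
\[
\|\hat\theta-\theta^*\|\le C\left(\sqrt{k/\kb}\;\epsilon(A'\kb/M)
+\|\theta^*-H_S(\theta^*)\|+2^{-K}\right).
\]
\end{theorem}

To define the benchmark, fix the converter and $\alpha$. Let $\opt$ be the
infimum of the numbers $\eta$ for which some estimator, which may depend on the
converter and on $\alpha$, satisfies $\Pp(\|\hat\theta-\theta^*\|>\eta)\le1/5$
for every $S$-sparse unit vector $\theta^*$.

\begin{theorem}\label{thm:lower}
For every converter and every $\delta\ge k/M$,
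\[
\opt\ge\frac{ck}{M\delta}\min\{\epsilon(\delta),\omega\}.
\]
In addition, $\opt\ge c\,\epsilon\big(ck/(M\log(e/\omega))\big)$.
\end{theorem}

When $\kb=k$, the two theorems match as soon as $\epsilon(A'k/M)=O(\omega)$,
that is, as soon as the error is at the scale of one measurement's resolution
or below. Call $Q$ \emph{regular} if each bounded cell has length at most
$3\Delta$. Uniform quantizers, moderate perturbations of them, and clipping
functions are regular. The next statement is our main result.

\begin{corollary}\label{cor:main}
Let $x^*$ be $S$-sparse, $M\ge C\kb$, and $K\ge5+\log_2(M/\omega)$. Suppose
either that $Q$ is regular and $\tilde M\ge C\kb$, or that $\omega=1$ (as for a
one-bit quantizer). Then with probability at least $1-K^2e^{-k}$,
\[
\|\hat\theta-\theta^*\|\le C\sqrt{\kb/k}\;\opt .
\]
In particular, the error is at most $C\opt$ in calibrated mode, and also in
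blind mode when $L\log(eM/L)\le k$.
\end{corollary}

In blind mode these hypotheses give $\omega\ge1/(3LM)$, because a regular
quantizer has $\tilde M/M\le3L\Delta/\alpha$. Hence $K=7+\lceil3\log_2M\rceil$
always suffices.

If one entry of $x^*$ of size comparable to $\alpha$ is known, rescaling
$\hat\theta$ to match that entry recovers $x^*$ itself, with relative error
$O(\|\hat\theta-\theta^*\|)$ once this quantity is small. Such an entry can be
supplied by a known Gaussian dither, as in \cite{KSW}.

\subsection{The Price of Unknown Thresholds}\label{sec:price}

\begin{theorem}\label{thm:price}
Let $\max\{3,k\}\le L\le M\le N$ and $M\ge Ck$, and take $w=0$ and $\alpha=1$.
There is a family of regular $L$-level quantizers, each with $\tilde M\ge cM$
and $\opt\le Ck/(LM)$, with the following property. For every estimator based
on $(\Phi,y)$, some member of the family and some $S$-sparse $\theta^*$ give
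\[
\|\hat\theta-\theta^*\|\ge\frac cM\sqrt{\frac{k}{L\log(eL/k)}}
\]
with probability at least $1/4$.
\end{theorem}

For $k\le L\le cM$ and $M\le N$, the best worst-case ratio of blind error to
oracle error therefore lies between
\[
c\sqrt{\frac{L}{k\log(eL/k)}}\qquad\text{and}\qquad
C\sqrt{\frac{L\log(eM/L)}{k}} .
\]
Up to an additive $O(\log\log M)$ bits, calibration begins to matter at
$B=\log_2k$.

\subsection{Estimating the Rates}\label{sec:rates}

\begin{corollary}\label{cor:gauss}
Let $Q$ have the thresholds \eqref{eq:uniform}, with $B\ge2$ and
$\Delta\le\alpha$, and let $w\sim\mathcal N(0,\sigma^2)$ with
$0\le\sigma\le\min\{\alpha,G\}$. If $\tilde M\ge Ck$, then $\alpha\opt$ is at
least a constant multiple of \eqref{eq:rate}. If $\tilde M\ge C\kb$, and $x^*$
and $K$ are as in Corollary~\ref{cor:main}, then with probability at least
$1-K^2e^{-k}$,
\[
\alpha\|\hat\theta-\theta^*\|\le C\left(\frac{\Delta\sqrt{k\kb}}{\tilde M}
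+\sqrt{\frac{\sigma(\sigma+\Delta)k}{\tilde M}}\right).
\]
\end{corollary}

For $\sigma=0$ and $\kb=k$, this replaces the factor $\sqrt{S\log N/M}$ of
\cite{LW} by $k/\tilde M$ in the error of the direction. Unknown thresholds
affect only the first term. Once $\sigma\ge\Delta\kb/\tilde M$, the second term
dominates, and the blind decoder is optimal even when $L$ is much larger than
$k$.

\section{Conclusion}\label{sec:conc}

We have shown that the accuracy allowed by a converter is governed by the
equation $R(r)\asymp S\log(eN/S)/M$. One decoder attains this accuracy without
knowing the noise law. It also needs no knowledge of the thresholds, until
their number is, up to a logarithm, comparable to $S\log(eN/S)$.

The logarithmic gap in Subsection~\ref{sec:price} remains open, as does the
extension to structured sensing matrices. We have not optimized the constants
or tested the decoder numerically.

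\appendix
\section{Proofs}

We first study the scalar experiment, then one stage of the algorithm, and then
prove the results of Section~\ref{sec:analysis}. Besides standard concentration
inequalities, we use four published facts.
\begin{itemize}
\item[(F1)] Convolutions of log-concave functions are log-concave. A density
proportional to $\phi\ell$, with $\ell$ log-concave, has variance at most $1$
\cite{BL}. Applying this bound to exponential tilts shows that such a variable
is $1$-sub-Gaussian about its mean.
\item[(F2)] A log-concave density $f$ on $\mathbb{R}$ with mean $\mu$ and
standard deviation $s$ satisfies $\sup f\le1/s$ and $f(\mu)\ge1/(8s)$
\cite[Lemma~5.5]{LV}. Since $\int f=1$, it follows that
$f(\mu\pm60s)\le e^{-2}f(\mu)$.
\item[(F3)] Let $O_t=\sqrt t\,U+Z_0$, where $U$ has finite moments and $Z_0$ is
an independent standard normal variable. Then
$\frac{d}{dt}I(U;O_t)=\frac12\E\Var(U\mid O_t)$ and
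$\frac{d}{dt}\E\Var(U\mid O_t)=-\E[\Var(U\mid O_t)^2]$ \cite{GSV,GWSV}.
\item[(F4)] The projection of a standard Gaussian vector onto the cone of
nondecreasing vectors in $\mathbb{R}^M$ has expected squared norm
$\sum_{j\le M}1/j$ \cite{ALMT}.
\end{itemize}

\subsection*{The Scalar Experiment}

In \eqref{eq:scalar}, write
\[
\beta=\alpha r,\qquad m=m(T,Y)=\E[Z\mid T,Y],\qquad v=\Var(Z\mid T,Y).
\]
Given $(T,Y)$, the density of $Z$ is proportional to $\phi\ell$, where
$\ell(z)$ is the probability over $w$ that $\alpha\rho T+\beta z+w$ lies in the
observed cell. If the cell is a single point, then $\sigma>0$, and $\ell(z)$ is
the corresponding value of the density of $w$. In either case $\ell$ is
log-concave, so $v\le1$. Since $\E Z^2=1$,
\begin{equation}\label{eq:Rv}
R(r)=\E m^2=\E(1-v).
\end{equation}
By Jensen's inequality and Assumption~\ref{ass},
\begin{equation}\label{eq:kappa}
\E[U\sgn Y]=2\,\E\phi(w/\alpha)\ge\kappa:=\sqrt{2/(\pi e)}.
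\end{equation}

\begin{lemma}\label{lem:basic}
The following statements hold.
\begin{itemize}
\item[(a)] $m(t,y)$ is nonincreasing in $t$.
\item[(b)] $R$ is nondecreasing, and $R(r)\ge\kappa^2r^2$.
\item[(c)] $I(U;Y\mid T)\le\int_0^rR(s)\,ds/s$.
\item[(d)] $\E\min\{m^2,1\}\ge R(r)/100$.
\end{itemize}
\end{lemma}

\begin{proof}
The conditional density of $U$ given $(T,Y)=(t,y)$ depends on $t$ through the
tilt $\exp(\rho tu/r^2)$. Thus $\partial_t\E[U\mid t,y]=\rho v$, and
\begin{equation}\label{eq:dm}
\partial_tm=-\rho(1-v)/r .
\end{equation}
This proves (a).

The standard normal variable $Z_0=rT-\rho Z$ is independent of $(U,Y)$, and
\[
T=\rho U+rZ_0,\qquad Z=rU-\rho Z_0 .
\]
Hence $\E[m\sgn Y]=r\E[U\sgn Y]\ge\kappa r$, which gives
$R(r)\ge\kappa^2r^2$. Now apply (F3) conditionally on $Y$, with $1+t=r^{-2}$ and
$O_t=T/r$. Since $\Var(U\mid T,Y)=v/(1+t)$, we obtain
$\frac{d}{dt}\E v=\E[v(1-v)]/(1+t)\ge0$. This completes (b).

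The first identity in (F3) gives
\[
I(T;Y)=I(T;U)-I(T;U\mid Y)=\int_r^1R(s)\,\frac{ds}{s}.
\]
As $r\to0$, the pair $(T,Y)$ converges in law to $(U,Y)$. Lower semicontinuity
of mutual information yields $I(U;Y)\le\int_0^1R(s)\,ds/s$. Part (c) follows
from $I(U;Y\mid T)=I(U;Y)-I(T;Y)$.

For (d), note that $m$ has all moments and is Lipschitz in $T$. Gaussian
integration by parts in $Z_0$, \eqref{eq:dm}, and Young's inequality give
\[
\E m^4=\E[m^3Z]=r\E[m^3U]+3\rho^2\E[m^2(1-v)]
\le\tfrac34\E m^4+\tfrac34r^4+3R(r).
\]
By (b), $\E m^4\le3r^4+12R(r)\le25R(r)$. Therefore
$\E[m^2;\,m^2\le50]\ge R(r)/2$, and (d) follows.
\end{proof}

The next lemma is what makes the upper and lower bounds meet.

\begin{lemma}\label{lem:growth}
If $0<s<r\le\omega$ and $r<1$, then $R(s)\le C(s/r)R(r)$.
\end{lemma}

\begin{proof}
Let $m$ and $v$ refer to level $r$. We first show that
\begin{equation}\label{eq:vlow}
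v^{-1/2}\le C(1+|m|).
\end{equation}
Put $b=60\sqrt v$. If $b(|m|+b)>1$, then $b\ge1/(1+|m|)$ and we are done.
Otherwise $\phi(m\pm b)\ge e^{-1}\phi(m)$, so (F2) gives
$\ell(m\pm b)\le e^{-1}\ell(m)$. In particular $\ell$ is not monotone, and the
observed cell is bounded.

By log-concavity, $\log\ell$ decreases at rate at least $1/b$ as one moves
outward from $[m-b,m+b]$. Under the density proportional to $\ell$, the
distance from $m$ is thus stochastically dominated by $b$ plus an exponential
variable of mean $b$. That density therefore has variance at most $5b^2$. On
the other hand, up to a shift it is the density of $(V_0-w)/\beta$, where $V_0$
is uniform on the cell and independent of $w$. Since $\beta\le\Delta+\sigma$,
its variance is at least
\[
(\Delta^2/12+\sigma^2)/(\Delta+\sigma)^2\ge1/13 .
\]
Hence $b^2\ge1/65$, which proves \eqref{eq:vlow}.

Next, if a variable $X$ has density at most $D$ and $f$ is monotone, then
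\begin{equation}\label{eq:cov}
\E|f(X)-\E f(X)|\le8D\,|\Cov(f(X),X)|.
\end{equation}
By taking mixtures, it suffices to check this for $f=\mathbf 1_{(t,\infty)}$.
Let $p=\Pp(X>t)$. The left side is $2p(1-p)$, and the covariance is $p(1-p)$
times the distance between the conditional means of $X$ on the two sides of
$t$. On the side of probability at least $1/2$, the conditional density is at
most $2D$, so the conditional mean is at least $1/(4D)$ from $t$. This proves
\eqref{eq:cov}.

We now couple the two levels. Let $q=\sqrt{r^2-s^2}$, take a new independent
standard normal variable $X'$, and set
\[
X=\frac{qZ+sX'}{r},\qquad Z_s=\frac{sZ-qX'}{r},\qquad
T_s=\frac{\rho T+qX}{\sqrt{1-s^2}} .
\]
Then $T,X,Z_s$ are independent standard normal variables, and
$U=\sqrt{1-s^2}\,T_s+sZ_s$. The conditional mean at level $s$ is
$m_s=\E[Z_s\mid T_s,Y]=\E[Z_s\mid T,X,Y]$. It is nonincreasing in $X$ by
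Lemma~\ref{lem:basic}(a). Moreover,
\[
\E[m_s\mid T,Y]=\frac sr\,m,\qquad
\Cov(m_s,X\mid T,Y)=\Cov(Z_s,X\mid T,Y)=-\frac{sq}{r^2}(1-v).
\]
Given $(T,Y)$, the variable $X$ is log-concave with variance at least $v$, so
its density is at most $v^{-1/2}$. Apply \eqref{eq:cov} conditionally, and then
\eqref{eq:vlow}, to get
\[
\E\Big|m_s-\frac sr\,m\Big|\le C\,\frac sr\,\E[(1-v)(1+|m|)]\le C\,\frac sr\,R(r).
\]
The last step uses Cauchy--Schwarz, $(1-v)^2\le1-v$, and \eqref{eq:Rv}. Finally,
$\min\{(a+a')^2,1\}\le2a^2+2|a'|$ for all real $a,a'$. Taking $a=sm/r$ gives
$\E\min\{m_s^2,1\}\le C(s/r)R(r)$, and Lemma~\ref{lem:basic}(d) completes the
proof.
\end{proof}

For calibrated mode we need a predictor of $Z$ that depends on just one
endpoint $Y^\pm$ of the observed cell. The argument is a truncated form of the
classical proof of Hardy's inequality.

\begin{lemma}\label{lem:witness}
There is a nondecreasing function $\chi$ of $Y^--\alpha\rho T$, or of
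$Y^+-\alpha\rho T$, such that
\[
|\chi|\le1,\qquad \chi m\ge-1,\qquad \E[\chi m]\ge R(r)/400,\qquad
\E\chi^2\le4R(r).
\]
\end{lemma}

\begin{proof}
The variable $\xi=\beta Z+w$ has a smooth positive log-concave density $f$, and
$\E[Z\mid\xi]=-\beta f'(\xi)/f(\xi)$ is nondecreasing. Hence
\[
\lambda_+(t)=\E[Z\mid\xi>t]\ge0\quad\text{and}\quad
\lambda_-(t)=\E[Z\mid\xi<t]\le0
\]
are continuous and nondecreasing, with $\lambda_+(-\infty)=\lambda_-(\infty)=0$.
Put $t^\pm=Y^\pm-\alpha\rho T$ and
\[
\chi_+=\min\{1,\lambda_+(t^-)\},\qquad \chi_-=\max\{-1,\lambda_-(t^+)\}.
\]
The value $m$ is the average of $\E[Z\mid\xi]$ over $\xi\in[t^-,t^+]$. Thus
$\lambda_-(t^+)\le m\le\lambda_+(t^-)$, and
$\chi_+^2+\chi_-^2\ge\min\{m^2,1\}$. By Lemma~\ref{lem:basic}(d) and
reflection, we may assume that $\chi=\chi_+$ satisfies $\E\chi^2\ge R(r)/200$.

Fix $T$ and $\tau\in(0,1)$. The event $\{\chi>\tau\}$, if nonempty, says that
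$\xi$ lies in an upper half-line. On this half-line
$\lambda_+(\xi)\ge\lambda_+(t^-)>\tau$, so $\lambda_+\ge\tau$ at its endpoint.
Consequently
\[
\E[Z\mathbf 1_{\chi>\tau}\mid T]\ge\tau\,\Pp(\chi>\tau\mid T).
\]
Integrating over $\tau$ and $T$ gives $\E[\chi m]=\E[\chi Z]\ge\frac12\E\chi^2$.
This proves the third inequality of the lemma, and Cauchy--Schwarz then gives
the fourth.

If $t^-=-\infty$, then $\chi=0$. Otherwise
$\chi m\ge\lambda_+(t^-)\lambda_-(t^-)$. For each real $t$,
\[
-\lambda_+(t)\lambda_-(t)=
\frac{\Cov(Z,\mathbf 1_{\xi>t})^2}{\Var(\mathbf 1_{\xi>t})}\le1,
\]
which proves the second inequality.
\end{proof}

\subsection*{One Stage of the Algorithm}

Fix $h\le1/32$, $r\in[h,1/2]$, and a deterministic unit vector $\theta$ such that
\[
\theta^*=\theta\cos\vartheta+u\sin\vartheta,\qquad
0\le\sin\vartheta\le h,\quad\cos\vartheta>0,
\]
where $u$ is a unit vector orthogonal to $\theta$. Let $T,W,\psi,d$ be as in
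Section~\ref{sec:alg}, and put $X=\Phi u$. Define
\[
\tilde r=\sqrt{r^2\cos^2\vartheta+\sin^2\vartheta},\qquad
\gamma=\frac{r\cos\vartheta}{\tilde r},\qquad
\gamma'=\frac{\sin\vartheta}{\tilde r},
\]
and set $Z=\gamma W+\gamma'X$ and $Z'=\gamma'W-\gamma X$. Then
$r\le\tilde r<1$ and $\gamma\ge1/2$. The vectors $T,Z,Z'$ are independent and
standard Gaussian, and
\begin{equation}\label{eq:rot}
\Phi\theta^*=\sqrt{1-\tilde r^2}\,T+\tilde rZ,\qquad
W=\gamma Z+\gamma'Z',\qquad X=(\gamma'W-Z')/\gamma .
\end{equation}
Thus the triples $(T_i,Z_i,y_i)$ are independent copies of \eqref{eq:scalar} at
level $\tilde r$, and $Z'$ is independent of all of them.

\begin{lemma}\label{lem:signal}
In either mode, $\|\psi\|^2\ge cMR(r)$ with probability at least
$1-3e^{-cMR(r)}$.
\end{lemma}

\begin{proof}
Write $R=R(\tilde r)\ge R(r)$, and let $m$ be the vector with entries
$\E[Z_i\mid T_i,y_i]$. We claim that, with probability at least $1-2e^{-cMR}$,
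there is a unit vector $f$, determined by $(T,y)$ and lying in a subspace or
cone used by the decoder, such that
\begin{equation}\label{eq:claim}
\ip{f}{m}\ge c\sqrt{MR}.
\end{equation}
This suffices. Indeed, $\|\psi\|\ge\ip fW$, and by (F1) and \eqref{eq:rot} the
variable $\ip f{W-\gamma m}$ is centered and $1$-sub-Gaussian given $(T,y)$.

\emph{Blind mode.} Let $P$ be the orthogonal projection that averages over
blocks. We show that $\|Pm\|\ge\|m\|/2$. It is enough to treat one sorted group,
in which $m_1\ge\dotsb\ge m_n$ by Lemma~\ref{lem:basic}(a). After reversing the
order and the sign if necessary, the positive part $m^+$ satisfies
$\|m^+\|^2\ge\|m\|^2/2$. Let $b_j$ be the minimum of $m^+$ over the ranks $j'$
with $\lfloor\log_2j'\rfloor=\lfloor\log_2j\rfloor$. Then $Pb=b$ and
$\ip bm\ge\|b\|^2$, so $\|Pm\|\ge\|b\|$. Also $b_j\ge m^+_{2j-1}$ whenever
$2j-1\le n$. Hence
\[
\|b\|^2\ge\|m^+\|^2/2\ge\|m\|^2/4 .
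\]
By Lemma~\ref{lem:basic}(d) and Chernoff's bound,
$\|m\|^2\ge\sum_i\min\{m_i^2,1\}\ge MR/200$ with probability at least
$1-e^{-cMR}$. Take $f=Pm/\|Pm\|$.

\emph{Calibrated mode.} Let $\chi_i$ be the values of the function in
Lemma~\ref{lem:witness} at level $\tilde r$. The vector $\chi$ belongs to one of
the decoder's cones. The variables $\chi_im_i$ are independent and at least
$-1$, with mean at least $R/400$ and second moment at most $R$. The one-sided
Bernstein inequality gives $\ip\chi m\ge MR/800$, and Chernoff's bound gives
$\|\chi\|^2\le8MR$, each with probability at least $1-e^{-cMR}$. Take
$f=\chi/\|\chi\|$.
\end{proof}

\begin{lemma}\label{lem:step}
In either mode, with probability at least $1-3e^{-6k}$, either $\psi=0$ or
\[
\|d-\theta^*\|_{(2S)}\le h^2+\frac{Cr\sqrt k}{\|\psi\|}+\frac{Ch\kb}{\|\psi\|^2}.
\]
\end{lemma}

\begin{proof}
Let $\Pi=I-\theta\theta^T-uu^T$. From \eqref{eq:update}, \eqref{eq:rot},
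$\ip\psi W=\|\psi\|^2$, and $r\gamma'/\gamma=\tan\vartheta$, we obtain the exact
identity
\begin{equation}\label{eq:identity}
d=\frac{\theta^*}{\cos\vartheta}
-\frac{r\ip{\psi}{Z'}}{\gamma\|\psi\|^2}\,u
+\frac{r\,\Pi\Phi^T\psi}{\|\psi\|^2}.
\end{equation}
The first term is within $h^2$ of $\theta^*$. The matrix $\Phi\Pi$ is
independent of $(T,W,y)$, and hence of $\psi$. Given $\psi$, the vector
$\Pi\Phi^T\psi$ is therefore $\mathcal N(0,\|\psi\|^2\Pi)$. Gaussian
concentration and a union bound over coordinate sets give
$\|\Pi\Phi^T\psi\|_{(2S)}\le C\sqrt k\|\psi\|$ with probability at least
$1-e^{-6k}$.

Since $\gamma\ge1/2$ and $r\gamma'/\gamma\le2h$, it remains to prove that
\begin{equation}\label{eq:overfit}
|\ip\psi{Z'}|\le C\sqrt k\,\|\psi\|+C\gamma'\kb
\end{equation}
with probability at least $1-2e^{-6k}$. Condition on $(T,Z,y)$. This fixes the
blocks and the cones, and leaves $Z'$ standard Gaussian.

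In blind mode, a group of size $n$ has at most $1+2\log_2n$ blocks. By
concavity, $P$ has rank at most $3L\log(eM/L)\le3\kb$. With the required
probability,
\[
\|PZ'\|\le C\sqrt{\kb},\qquad|\ip{PZ}{Z'}|\le C\sqrt k\,\|PZ\|.
\]
Now $\psi=\gamma PZ+\gamma'PZ'$, so
\[
\ip\psi{Z'}=\gamma\ip{PZ}{Z'}+\gamma'\|PZ'\|^2,\qquad
\gamma\|PZ\|\le\|\psi\|+\gamma'\|PZ'\|.
\]
These relations imply \eqref{eq:overfit}.

In calibrated mode, each cone is contained in a coordinate permutation of the
cone in (F4). The norm of a projection onto a cone is $1$-Lipschitz. Since there
are at most $2M^2$ cones and $\log M\le k$, with the required probability all
projections of $Z'$ and $-Z'$ have norm at most $C\sqrt k$. Thus
$|\ip\psi{Z'}|\le C\sqrt k\|\psi\|$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:upper}}

Put
\[
\eta=\|\theta^*-H_S(\theta^*)\|,\qquad \bar\epsilon=\epsilon(A'\kb/M),\qquad
h_*=\max\big\{\bar\epsilon\sqrt{k/\kb},\ 24\eta\big\}.
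\]
We may assume that $24\eta\le1/32$, since the error never exceeds $2$. For any
vector $d$, comparison of $H_S(d)$ and $H_S(\theta^*)$ on the union of their
supports gives
\begin{equation}\label{eq:ht}
\|H_S(d)-\theta^*\|\le2\|d-\theta^*\|_{(2S)}+3\eta .
\end{equation}

\emph{Initialization.} Write $\Phi^T\sgn y=b\theta^*+f$ with $f\perp\theta^*$.
By \eqref{eq:kappa} and sub-Gaussian concentration, $b\ge\kappa M/2$ with
probability at least $1-e^{-cM}$. Given $y$, the vector $f$ is centered Gaussian
with covariance at most $MI$. For $M\ge Ck$ we thus have
$\|f/b\|_{(2S)}\le1/512$ with probability at least $1-2e^{-6k}$. Apply
\eqref{eq:ht} to $\theta^*+f/b$. Normalization at most doubles the distance to
$\theta^*$, and rounding adds at most $1/64$. Hence the initial $z$ satisfies
$\|z-\theta^*\|\le1/32$.

\emph{A common event.} Let $\mathcal Z_h$ be the set of $S$-sparse points of
$(h/\sqrt S)\mathbb{Z}^N$ within distance $h$ of $\theta^*$. On a fixed set of
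$S$ coordinates, the lattice cubes centered at these points lie in a ball of
radius $3h/2$. Comparing volumes gives
\[
|\mathcal Z_h|\le\binom NS7^S\le e^{3k}.
\]
For $z\in\mathcal Z_h$, the vector $\theta=z/\|z\|$ meets the conditions of the
preceding subsection. Given $A$, choose $A'$ so that $cA'\ge\max\{A,6\}$, with
$c$ as in Lemma~\ref{lem:signal}. Take a union bound over all levels $h,r$ used
by the algorithm and all $z\in\mathcal Z_h$. With probability at least
$1-K^2e^{-k}$, the initialization succeeds, the conclusion of
Lemma~\ref{lem:step} holds for all these triples, and $\|\psi\|^2\ge A\kb$ for
all those with $r>\bar\epsilon$. We work on this event.

\emph{Induction.} Suppose that a stage begins with $z\in\mathcal Z_h$ and
$h>h_*$. By Lemma~\ref{lem:basic}(b) and $M\ge C\kb$, we have
$\bar\epsilon<1/2$. Step~4 therefore selects some
$r\le\max\{h,2\bar\epsilon\}$, and this level satisfies $r\sqrt{k/\kb}\le2h$.
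Lemma~\ref{lem:step} gives
\[
\|d-\theta^*\|_{(2S)}\le h^2+\frac{Ch}{\sqrt A}+\frac{Ch}{A}\le\frac h{16}
\]
for a sufficiently large absolute constant $A$. By \eqref{eq:ht},
\[
\|z'-\theta^*\|\le\frac h8+\frac h8+\frac h4=\frac h2 .
\]
Thus $z'\in\mathcal Z_{h/2}$, and the step is accepted because
$\|z'-z\|\le3h/2$.

The algorithm consequently reaches a point of $\mathcal Z_{h_0}$ for some
$h_0\le\max\{h_*,2^{-K}\}$. By Step~6, the remaining stages move it by at most
$4h_0$ in total. After normalization the error is at most $10h_0$. \qed

\subsection*{Proof of Theorem~\ref{thm:lower}}

The standard sparse packing bound provides a set $\mathcal V$ of
$(S-1)$-sparse unit vectors orthogonal to the first coordinate vector $e_1$,
with mutual distances at least $1/2$ and $\log|\mathcal V|\ge\max\{\log4,ck\}$.
(For bounded $k$, the vectors $\pm e_2,\pm e_3$ suffice.) Consider the signals
\begin{equation}\label{eq:packing}
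\theta_u=\sqrt{1-r^2}\,e_1+ru,\qquad u\in\mathcal V .
\end{equation}
Let $P_u$ be the law of $(\Phi,y)$ under $\theta_u$, and put $T=\Phi e_1$ and
$Z=\Phi u$. The conditional law of $y$ given $T$ does not depend on $u$. Let
$P_0$ be the law obtained by drawing $\Phi$ and then drawing $y$ from this
conditional law. The Kullback--Leibler divergence of $P_u$ from $P_0$ equals
$I(Z;y\mid T)$. By Fano's inequality, if
\begin{equation}\label{eq:fano}
I(Z;y\mid T)\le\tfrac14\log|\mathcal V|,
\end{equation}
then every estimator has error at least $r/4$ with probability at least $1/4$
for some $u$.

The measurements are independent, so Lemma~\ref{lem:basic}(c) bounds the left
side of \eqref{eq:fano} by $M\int_0^rR(s)\,ds/s$. Let
$r_1=\frac12\min\{\epsilon(\delta),\omega\}$, which we may assume is positive.
Then $R(r_1)\le\delta$, and Lemma~\ref{lem:growth} gives
\[
M\int_0^rR(s)\,\frac{ds}s\le CM\delta\,\frac r{r_1}\qquad(r\le r_1).
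\]
The choice $r=ckr_1/(M\delta)$ proves the first claim.

For the second claim, take any $\delta>0$ and $r=\epsilon(\delta)/2$. Use
Lemma~\ref{lem:growth} below $\min\{r,\omega\}$ and monotonicity above it. This
gives $\int_0^rR(s)\,ds/s\le C\delta\log(e/\omega)$, so \eqref{eq:fano} holds
for $\delta=ck/(M\log(e/\omega))$. \qed

\subsection*{Proofs of the Corollaries}

\begin{lemma}\label{lem:unsat}
Let $Q$ be regular and $p=\tilde M/M$. If $\delta<p/2$, then
$\epsilon(\delta)\le C\omega$.
\end{lemma}

\begin{proof}
Assume $\omega<1$, since otherwise there is nothing to prove. The bounded cells
form an interval $J$ whose closure contains $0$. Let
$\mathcal U=\{\alpha U+w\in J\}$. The probability $\Pp(\mathcal U\mid w)$ is
always at most $\min\{1,|J|/\alpha\}$, and is at least a constant multiple of
this quantity when $|w|\le2\alpha$. Since $\Pp(|w|\le2\alpha)\ge3/4$, we have
$\Pp(\mathcal U\mid w)\le Cp$.

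On $\mathcal U$, estimate $Z$ by
$\hat Z=(\frac12(Y^-+Y^+)-\alpha\rho T-\E w)/\beta$. Then
$\beta|\hat Z-Z|\le\frac32\Delta+|w-\E w|$, so
\[
\E[v\mathbf 1_{\mathcal U}]\le\E[(\hat Z-Z)^2\mathbf 1_{\mathcal U}]
\le Cp\,(\Delta+\sigma)^2/\beta^2 .
\]
For $r\ge C\omega$, \eqref{eq:Rv} gives
$R(r)\ge\E[(1-v)\mathbf 1_{\mathcal U}]\ge p/2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Under either hypothesis, $\bar\epsilon=\epsilon(A'\kb/M)\le C\omega$.
Theorem~\ref{thm:lower} with $\delta=A'\kb/M$ gives
$\bar\epsilon\le C(\kb/k)\opt$. With $\delta=1$ it gives
$2^{-K}\le\omega/M\le C\opt$. Substitute both bounds in
Theorem~\ref{thm:upper}.
\end{proof}

\begin{lemma}\label{lem:gauss}
Let $w\sim\mathcal N(0,\sigma^2)$, $\sigma\ge0$, and let $Q$ have finitely many
thresholds. Put $s=\sqrt{\sigma^2+\beta^2}$, and let $\pi(t)$ be the probability
that $\alpha\rho T$ is within distance $t$ of a threshold. Then
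\[
c\,\pi(s)\le\frac{s^2}{\beta^2}R(r)\le C\sum_{n\ge1}e^{-(n-1)^2/4}\,\pi(ns).
\]
\end{lemma}

\begin{proof}
Let $\zeta=(\beta Z+w)/s$, so that $m=(\beta/s)\E[\zeta\mid T,Y]$. Condition on
$T$. Let $bs$ be the distance from $\alpha\rho T$ to the nearest threshold, and
let $D$ be the conditional second moment of $\E[\zeta\mid T,Y]$. If $b\le1$,
keeping only the comparison with the nearest threshold shows that $c\le D\le1$.
If $b>1$, the event $|\zeta|<b$ lies in one cell, of probability at least $1/2$.
Cauchy--Schwarz and $\E\zeta=0$ then give
$D\le2\E[\zeta^2;|\zeta|\ge b]\le Ce^{-b^2/4}$. Now average over $T$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gauss}]
Here $p=\tilde M/M\asymp\min\{1,G/\alpha\}$. For $r\le1/2$, summing the Gaussian
density over the thresholds and using $\Delta\le\alpha$ gives
\[
\pi(t)\asymp\min\{1,(G+t)/\alpha\}\,\min\{1,t/\Delta\}.
\]
In particular $\pi(nt)\le Cn^2\pi(t)$. Let $\delta\le cp$. By
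Lemmas~\ref{lem:basic}(b) and \ref{lem:unsat}, only levels with $r\le1/2$ and
$\beta\le C(\Delta+\sigma)\le CG$ matter in the definition of
$\epsilon(\delta)$. For these levels Lemma~\ref{lem:gauss} gives
\[
R(r)\asymp\frac{p\beta^2}{s(s+\Delta)}
\asymp\frac{p\beta^2}{\sigma(\sigma+\Delta)+\beta\Delta+\beta^2}.
\]
Solving for $\beta$, and using that $\delta/p$ is small, we find
\[
\alpha\,\epsilon(\delta)\asymp\Delta\delta/p+\sqrt{\sigma(\sigma+\Delta)\delta/p}.
\]
The lower bound follows from Theorem~\ref{thm:lower} with $\delta=k/M$ and
Lemma~\ref{lem:unsat}. The upper bound follows from Theorem~\ref{thm:upper},
since $\alpha2^{-K}\le(\Delta+\sigma)/M$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:price}}

Take the thresholds $\tau_0=0$ and $\tau_j\in[(2j-1)/L,\,2j/L]$ for
$1\le j\le L-2$, with output values $-1,1,2,\dotsc,L-1$. The bounded cells have
lengths in $[1/L,3/L]$ and cover $(0,1/3)$. Each such quantizer is therefore
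regular, with $\tilde M\ge cM$. Lemma~\ref{lem:gauss} gives $R(r)\ge cLr$ for
$r\le1/(2L)$. Theorem~\ref{thm:upper} in calibrated mode, with
$K=5+\lceil2\log_2M\rceil$, now gives $\opt\le Ck/(LM)$. Its failure probability
is at most $K^2/M\le1/5$.

\emph{One uncertain threshold.} Let $F(t)=t\log(e/t)$ for $t\le1$, and $F(t)=1$
for $t\ge1$. This function is concave and nondecreasing. Suppose that $\tau$ is
independent of $(T,Z)$ in \eqref{eq:scalar} and uniform on an interval of length
$b\ge0$, and that $r\le1/2$. We claim that
\begin{equation}\label{eq:bit}
I(Z;\mathbf 1_{U>\tau}\mid T)\le Cr\,F(r/b),
\end{equation}
with $F(\infty)=1$. Put $q(u)=\Pp(\tau<u)$ and $\bar q=\E[q(U)\mid T]$, and let
$x$ be the distance from $\rho T$ to the nearest endpoint of the interval. The
density of $\rho T$ is bounded, so it suffices to integrate the information at
a fixed $T$ with respect to $x$.

If $\rho T$ is outside the interval, then
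\[
\min\{\bar q,1-\bar q\}\le\min\{1,r/b\}\,e^{-x^2/(2r^2)}.
\]
The binary entropy of $t$ is at most $F(t)$, and $F(tt')\le F(t)F(t')$ on
$[0,1]^2$. The information is thus at most $F(r/b)F(e^{-x^2/(2r^2)})$, whose
integral is at most $CrF(r/b)$.

If $\rho T$ is inside the interval, then $\bar q(1-\bar q)\ge x/(4b)$ and
$\Var(q(U)\mid T)\le r^2/b^2$. Bounding the Kullback--Leibler divergence by the
$\chi^2$ divergence shows that the information is at most
$\min\{1,4r^2/(bx)\}$. The integral of this function over $[0,b]$ is also at
most $CrF(r/b)$. This proves \eqref{eq:bit}.

\emph{All thresholds.} Draw $\tau_1,\dotsc,\tau_{L-2}$ independently and
uniformly from their ranges, and use the signals \eqref{eq:packing}. The
argument leading to \eqref{eq:fano} applies to the laws averaged over the
thresholds. Let $\mathcal F_i$ consist of the triples $(T_l,Z_l,y_l)$ with
$l\ne i$. The $Z_i$ are independent, and $Z_i$ is independent of
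$(T_i,\mathcal F_i)$. The chain rule therefore gives
\[
I(Z;y\mid T)\le\sum_{i=1}^MI\big(Z_i;y\mid T,(Z_l)_{l\ne i}\big)
=\sum_{i=1}^MI(Z_i;y_i\mid T_i,\mathcal F_i).
\]
The values $U_l=\ip{a_l}{\theta_u}$, $l\ne i$, divide the range of $\tau_j$ into
gaps. Given $\mathcal F_i$, the thresholds are independent, and $\tau_j$ is
uniform on the gap that contains it. Call the length of this gap $b_j$. A gap of
length $b$ is selected with probability $Lb$, and the expected number of gaps is
at most $1+M/L$. Hence
\[
\E[1/b_j]\le L+M\le2M .
\]

The output $y_i$ is determined by the bits $\mathbf 1_{U_i>\tau_j}$,
$0\le j\le L-2$. These bits are independent given $(T_i,Z_i,\mathcal F_i)$, so
their joint information about $Z_i$ is at most the sum of their individual
informations. By \eqref{eq:bit} and Jensen's inequality,
\[
I(Z;y\mid T)\le CMr\big(1+L\,F(2Mr)\big).
\]
Choose $Mr=c_1\sqrt{k/(L\log(eL/k))}$ with $c_1\le1/2$. The right side is then at
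most $C(c_1+c_1^2\log(e/c_1))\,k$, so \eqref{eq:fano} holds for a small absolute
constant $c_1$. For some $u$, the error is thus at least $r/4$ with probability
at least $1/4$ on average over the thresholds. The same is then true for some
fixed choice of thresholds. \qed

\end{document}
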